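# Generic Solvability of Two Classes of Quaternion Matrix Equations with Transposes: A Pythagorean Criterion and the Traceless $(P,Q)$-Reflexive Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two classes of quaternion matrix equations involving the ordinary transpose are solvable for every right-hand side. First, let $X$, $E$, $F$ be square of orders $n$, $p$, $q$. For generic coefficients, the pair $AXB=E$, $CX^TD=F$ has this property if and only if $p^2+q^2\le n^2$, $4p+q\le4n$, and $p+4q\le4n$. When one inequality fails, no coefficients have it. Over the real or complex field the corresponding criterion is $p+q\le n$. Second, let $P,Q$ be generic reflection matrices of even order $n$ and trace zero. With generic coefficients and $p\times q$ values, the operator $\sum_{s=1}^vC_sX^TD_s$ on the $(P,Q)$-reflexive matrices has real rank $\min\{2n^2,4pq,4vnp,4vnq\}$. If $p,q\le vn$, the rank stays the same when generic untransposed terms are added.

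## 1. Introduction and Notations

Li and Wang [1] gave a finite iterative algorithm for the quaternion matrix equation
$$\mathcal L(X):=\sum_{l=1}^uA_lXB_l+\sum_{s=1}^vC_sX^TD_s=F\tag{1}$$
over the $(P,Q)$-reflexive matrices, that is, the matrices with $PXQ=X$. Here $P=P^H=P^{-1}$ and $Q=Q^H=Q^{-1}$ are reflection matrices. Their algorithm tests one instance at a time, and its convergence theorems assume consistency. We ask when consistency can be predicted from the sizes alone.

Over a commutative field, much is known. Mitra [2] characterized the consistency of the pair $A_1XB_1=C_1$, $A_2XB_2=C_2$. De Terán et al. [3] characterized the unique solvability of $AXB+CX^TD=F$ with rectangular coefficients. Schofield [4] computed generic spaces of homomorphisms of quiver representations, and Gesmundo et al. [5] studied the generic rank of sums of Kronecker products.

Over the quaternions, $(AXB)^T$ is in general different from $B^TX^TA^T$, and a matrix and its transpose may have different ranks [6, 7]. After complexification, one has to intersect subspaces adapted to two different splittings of a fourfold tensor product. He et al. [8] treated generic intersections of this kind when all the tensor factors may be taken large. In our setting two factors have dimension two, and we want exact answers for every $n$.

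Call an equation or a system *universally consistent* if it has a solution for every right-hand side. We consider two problems.

**Problem 1.** Let $1\le p,q\le n$. Decide whether there are $A\in\mathbb H^{p\times n}$, $B\in\mathbb H^{n\times p}$, $C\in\mathbb H^{q\times n}$, $D\in\mathbb H^{n\times q}$ for which
$$AXB=E,\qquad CX^TD=F\tag{2}$$
is universally consistent over $\mathbb H^{n\times n}$.

**Problem 2.** Let $P,Q\in\mathbb H^{n\times n}$ be generic reflection matrices of trace zero, and let $A_l,C_s\in\mathbb H^{p\times n}$ and $B_l,D_s\in\mathbb H^{n\times q}$ be generic. Find the real rank of $\mathcal L$ on the $(P,Q)$-reflexive matrices.

System (2) is an instance of (1) with $u=v=1$, $P=Q=I$, and block coefficients. Theorem 11 solves Problem 1 completely. Theorem 18 solves Problem 2 when $u=0$, and for every $u$ when $p,q\le vn$. To our knowledge both results are new.

The method of counting homomorphisms by the type of their image comes from [4]. Lemma 8 is a matrix analogue of the unobstructedness of simple torsion-free sheaves on a del Pezzo surface (compare [9]). A related vanishing problem on the projective plane was studied by Coskun et al. [10]. In Section 4 we use positroid strata [11] and Rothe diagrams [12]. The cyclic patterns that occur there are toric shapes in the sense of Postnikov [13].

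We write $\mathbb H$ for the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$, and $A^T$ and $A^H$ for the transpose and the conjugate transpose. The space of $(P,Q)$-reflexive matrices is $\mathbb H_r^{n\times n}(P,Q)$. The column and row spaces of a complex matrix $Z$ are $\operatorname{col}Z$ and $\operatorname{row}Z$, and $x_+=\max\{x,0\}$. "Generic" and "almost all" mean outside the zero set of a nonzero real analytic function.

## 2. Preliminaries

For $X=X_1+X_2\mathbf j$ with $X_1,X_2$ complex, put
$$\phi(X)=\begin{bmatrix}X_1&X_2\\-\overline{X_2}&\overline{X_1}\end{bmatrix}.$$
For a $2\times2$ block matrix $Z=[Z_{ab}]$, put $Z^\Gamma=[Z_{ab}^T]$. Thus each block is transposed and stays in its place. We have
$$\phi(XY)=\phi(X)\phi(Y),\qquad\phi(X^T)=\phi(X)^\Gamma,$$
and $\phi(\mathbb H^{m\times n})$ is a real form of $\mathbb C^{2m\times2n}$. The *complexification* of (1) or (2) is obtained by applying $\phi$ to the coefficients and replacing $X,X^T$ by $Z,Z^\Gamma$. The constraint becomes $\phi(P)Z\phi(Q)=Z$. The real rank of the operator equals the complex rank of its complexification.

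**Lemma 3.** *Fix $P,Q$. If the complexified operator has rank $r$ for some arbitrary complex coefficients of the doubled sizes, then the quaternion operator has real rank at least $r$ for almost all coefficients.*

*Proof.* Some minor of order $r$ is a nonzero polynomial in the complex coefficients. It cannot vanish identically on a real form. ∎

**Lemma 4.** *Let $\mathcal Z$ be a constructible set and $\mathcal G$ an irreducible complex variety. Let $\mathcal I\subset\mathcal Z\times\mathcal G$ be constructible, with dense image in $\mathcal G$. Suppose that its fibres over $\mathcal Z$ have codimension at least $c$ in $\mathcal G$, and that its nonempty fibres over $\mathcal G$ have dimension at least $e$. Then $\dim\mathcal Z\ge c+e$.*

*Proof.* We have $\dim\mathcal G+e\le\dim\mathcal I\le\dim\mathcal Z+\dim\mathcal G-c$. ∎

**Lemma 5** (see [11]). *Let $W\in\mathbb C^{k\times n}$ have rank $k$, and index its columns $w_a$ periodically by $a\in\mathbb Z$. Let $f(a)$ be the least $b\ge a$ such that $w_a\in\operatorname{span}(w_{a+1},\dots,w_b)$. Then $f$ depends only on $\ker W$, and it is a bijection of $\mathbb Z$ with $f(a+n)=f(a)+n$ and $a\le f(a)\le a+n$. The kernels with a given $f$ form a locally closed subset of the Grassmannian, of codimension*
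$$\#\{(b,a):1\le a\le n,\ b<a,\ f(b)>f(a)\}.$$

## 3. A Pythagorean Criterion for Problem 1

In this section all matrices are complex until Theorem 11. Take complex coefficients of full rank, and put
$$T_1=\operatorname{row}A,\qquad T_2=\operatorname{col}B,\qquad T_3=\operatorname{row}C,\qquad T_4=\operatorname{col}D.$$
These are subspaces of $\mathbb C^{2n}$ of dimensions $2p,2p,2q,2q$. With respect to the form $\operatorname{tr}(Y^TZ)$, the adjoint of $Z\mapsto(AZB,CZ^\Gamma D)$ is
$$(R,S)\mapsto A^TRB^T+(C^TSD^T)^\Gamma.$$
Hence the operator fails to be onto exactly when some $Z\ne0$ satisfies
$$\operatorname{col}Z\subset T_1,\quad\operatorname{row}Z\subset T_2,\quad\operatorname{col}Z^\Gamma\subset T_3,\quad\operatorname{row}Z^\Gamma\subset T_4.\tag{3}$$
We call such a $Z$ an *obstruction*.

In the rest of this section, products such as $fZg$ mean $[fZ_{ab}g]$. Since $(fZg)^\Gamma=g^TZ^\Gamma f^T$, we have the following rule.

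$(*)$ The map $Z\mapsto Zg$ preserves the conditions on $T_1,T_4$, and the map $Z\mapsto fZ$ preserves those on $T_2,T_3$.

**Definition 6.** A block matrix with $m_1\times m_2$ blocks is *concise* if the columns of its blocks span $\mathbb C^{m_1}$ and their rows span $\mathbb C^{m_2}$. Every $Z\ne0$ can be written as $U\hat ZV$, where $\hat Z$ is concise, $U\in\mathbb C^{n\times m_1}$ has rank $m_1$, and $V\in\mathbb C^{m_2\times n}$ has rank $m_2$. The *type* of $Z$ is $(m_1,m_2,r_1,r_2)$, where $r_1=\operatorname{rank}Z$ and $r_2=\operatorname{rank}Z^\Gamma$. We call $Z$ a *brick* if $f\hat Z=\hat Zg$ forces $f=\lambda I$ and $g=\lambda I$ for some scalar $\lambda$.

The factorization is unique up to the action of $GL_{m_1}\times GL_{m_2}$. The two halves of the columns of $\hat Z$ span $\mathbb C^{m_1}$, and similar statements hold for the rows and for $\hat Z^\Gamma$. Therefore every type satisfies
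$$1\le m_i\le n,\qquad m_i\le2r_j,\qquad r_j\le2m_i\qquad(i,j=1,2).\tag{4}$$
To a type we attach the numbers
$$\sigma=m_1+m_2,\qquad\tau=r_1+r_2,\qquad\rho=\sqrt{r_1^2+r_2^2},$$
$$\chi=\sigma^2+2m_1m_2-2\sigma\tau+\rho^2,\qquad c=2(n-p)r_1+2(n-q)r_2,\qquad\ell_i=nm_i-c.$$

**Lemma 7.** *If there is an obstruction, then there is one that is a brick.*

*Proof.* Choose an obstruction $Z=U\hat ZV$ with $m_1$ least, and suppose that $f\hat Z=\hat Zg$. After subtracting an eigenvalue of $f$ from both $f$ and $g$, we may assume that $f$ is singular.

The matrix $Z'=Uf\hat ZV=U\hat ZgV$ has the form $f'Z$ and also the form $Zg'$. By $(*)$ it satisfies (3). The columns of its blocks span a space of dimension $\operatorname{rank}f<m_1$, so $Z'=0$. Conciseness now gives $f=0$ and $g=0$. ∎

The next lemma is the main step. It shows that, at a brick, the rank conditions on $Z$ and on $Z^\Gamma$ are independent, with one exception.

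**Lemma 8.** *Suppose that bricks of a type other than $(1,1,1,1)$ exist. Then $\chi\le1$ for that type, and these bricks form a set of dimension $n\sigma-\chi$. The bricks of type $(1,1,1,1)$ form a set of dimension $2n+1$.*

*Proof.* First let $Z$ be a concise brick with $m_1\times m_2$ blocks. We show that the manifolds $\{\operatorname{rank}Z=r_1\}$ and $\{\operatorname{rank}Z^\Gamma=r_2\}$ meet transversally at $Z$.

A common conormal vector $Y=[Y_{ab}]$ satisfies $ZY^T=0$ and $Y^TZ=0$, together with the same equations for $Z^\Gamma,Y^\Gamma$. In terms of blocks,
$$\sum_bZ_{ab}Y_{a'b}^T=0,\qquad\sum_aZ_{ab}Y_{ab'}^T=0,$$
$$\sum_bY_{a'b}^TZ_{ab}=0,\qquad\sum_aY_{ab'}^TZ_{ab}=0.$$
Put $W_{ab}=(-1)^{a+b}Y_{3-a,3-b}^T$. The four equations say that $Z_{ab}W_{a'b'}$ and $W_{a'b'}Z_{ab}$ are unchanged by exchanging $a$ with $a'$, and also by exchanging $b$ with $b'$.

It follows that $Z_{ab}W_{a'b'}Z_{a''b''}$ is symmetric in $a,a',a''$ and, separately, in $b,b',b''$. In particular,
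$$(Z_{ab}W_{a'b'})Z_{a''b''}=Z_{a''b''}(W_{a'b'}Z_{ab})\qquad\text{for all }a'',b''.$$
Since $Z$ is a brick, there are scalars $\lambda_{aba'b'}$ with
$$Z_{ab}W_{a'b'}=\lambda_{aba'b'}I,\qquad W_{a'b'}Z_{ab}=\lambda_{aba'b'}I.$$

If all these scalars vanish, conciseness gives $W=0$, so $Y=0$. Otherwise some $W_{a'b'}$ is invertible, and all the blocks of $Z$ are multiples of its inverse. Then every $f$ satisfies $fZ=Zg$ for some $g$, which forces $m_1=m_2=1$. In that case $Z^\Gamma=Z$, and $Y\ne0$ requires $\operatorname{rank}Z=1$. This proves transversality for every type other than $(1,1,1,1)$.

Being a concise brick is an open condition. Hence the concise bricks of such a type form a manifold of dimension
$$4m_1m_2-\sum_{j=1}^2(2m_1-r_j)(2m_2-r_j)=m_1^2+m_2^2-\chi.$$
The group $GL_{m_1}\times GL_{m_2}$ acts on this manifold with one-dimensional stabilizers, so $\chi\le1$. The choice of $U,V$ adds $n\sigma$ parameters, and the nonuniqueness of the factorization removes $m_1^2+m_2^2$. This gives $n\sigma-\chi$.

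For type $(1,1,1,1)$, the matrix $\hat Z$ is any $2\times2$ matrix of rank one. The same count gives $3+2n-2$. ∎

**Lemma 9.** *Suppose that $p^2+q^2\le n^2$ and that every quadruple $(T_1,\dots,T_4)$ has an obstruction. Then some type satisfies*
$$\chi\le1,\qquad\ell_1\ge\chi,\qquad\ell_2\ge\chi,\qquad\ell_1+\ell_2-\chi\ge1.\tag{5}$$

*Proof.* There are finitely many types. By Lemma 7, the bricks of one type obstruct a Zariski dense set of quadruples. For a fixed $Z$ of this type, the conditions on $(T_1,T_4)$ have codimension $c$, and so do those on $(T_2,T_3)$.

Nonzero multiples of an obstruction are obstructions. Lemma 4 with $e=1$ therefore shows that the set of these bricks has dimension at least $2c+1$. For type $(1,1,1,1)$ this would give $2n\ge4(2n-p-q)$. That is impossible, since $p+q\le\sqrt2\,n$. Thus Lemma 8 gives $\chi\le1$ and $n\sigma-\chi\ge2c+1$, which is the last inequality in (5).

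Now apply Lemma 4 to the conditions on $(T_1,T_4)$ alone. If $U\hat ZV$ satisfies them, then by $(*)$ so does $U\hat ZV'$ for every $V'$ of full rank. These matrices form a set of dimension $nm_2$, by conciseness. Hence $n\sigma-\chi\ge c+nm_2$, that is, $\ell_1\ge\chi$. The conditions on $(T_2,T_3)$ give $\ell_2\ge\chi$ in the same way. ∎

**Lemma 10.** *Suppose that*
$$p^2+q^2\le n^2,\qquad4p+q\le4n,\qquad p+4q\le4n.\tag{6}$$
*Then no integers $m_1,m_2,r_1,r_2$ satisfy both (4) and (5).*

*Proof.* Assume that such integers exist. The Cauchy–Schwarz inequality gives
$$c=2n\tau-2(pr_1+qr_2)\ge2n(\tau-\rho).\tag{7}$$

*Case 1: $\chi\le0$.* Put $\lambda=m_2/n$ and $\mu=m_1/n$, so that $0<\lambda,\mu\le1$. By (5),
$$\begin{aligned}\lambda\ell_1+\mu\ell_2-\chi={}&\lambda\mu(\ell_1+\ell_2-\chi)+\lambda(1-\mu)(\ell_1-\chi)\\&+(1-\lambda)\mu(\ell_2-\chi)-(1-\lambda)(1-\mu)\chi>0.\end{aligned}$$
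On the other hand, (7) gives
$$\lambda\ell_1+\mu\ell_2-\chi=2m_1m_2-\frac{\sigma c}{n}-\chi\le-(\sigma-\rho)^2\le0,$$
a contradiction.

*Case 2: $\chi=1$.* By symmetry we may assume that $m_2\le m_1$ and $r_2\le r_1$. From $\ell_2\ge1$, (7), and (4), we obtain $2\rho>2\tau-m_2>0$. Expanding both sides verifies the identity
$$4\rho^2-(2\tau-m_2)^2=4\chi-(2\tau-2m_1-3m_2)^2-4m_2(m_1-m_2).$$
Its left side is positive. Hence $m_1=m_2=:m$ and $\tau=\frac52m+\eta$ with $|\eta|\le\frac12$.

The equation $\chi=1$ now reads $\rho^2=1-6m^2+4m\tau$. Therefore
$$(r_1-r_2)^2=2\rho^2-\tau^2=\tfrac74m^2+3m\eta+2-\eta^2\ge\tfrac74m^2-\tfrac32m+\tfrac74>m^2.$$
As $\tau\le3m$, this implies $r_1\ge2r_2$. By (4), also $r_1\le2m\le4r_2$. Thus the coefficients in
$$17(r_1,r_2)=(8r_1-15r_2)(4,1)+(4r_2-r_1)(15,8)\tag{8}$$
are nonnegative.

Conditions (6) imply $4p+q\le4n$ and, by Cauchy–Schwarz, $15p+8q\le17n$. Equivalently,
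$$4(n-p)+(n-q)\ge n,\qquad15(n-p)+8(n-q)\ge6n.$$
Taking the inner product of (8) with $2(n-p,n-q)$ gives
$$17c\ge(4r_1+18r_2)n=(4\tau+14r_2)n.$$
If $m$ is even, then $4\tau=10m$ and $14r_2\ge7m$. If $m$ is odd, then $4\tau\ge10m-2$ and $14r_2\ge7m+7$. In both cases $c\ge mn$, so $\ell_2\le0$. This contradicts (5). ∎

**Theorem 11.** *Let $1\le p,q\le n$. The following statements are equivalent.*

1. *System (2) is universally consistent for some quaternion coefficients.*
2. *It is universally consistent for almost all quaternion coefficients.*
3. *The inequalities (6) hold.*

*If (6) holds and $p^2+q^2=n^2$, then for almost all coefficients the solution is also unique.*

*Proof.* Suppose that (6) holds. By Lemmas 9 and 10, some quadruple of subspaces has no obstruction. The complexified operator is then onto for some complex coefficients, and Lemma 3 gives statement 2. Clearly statement 2 implies statement 1.

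Assume statement 1. The coefficients must have full rank, and comparing dimensions gives $p^2+q^2\le n^2$. Suppose that $q>4(n-p)$. Consider
$$Z^\Gamma=yz^T,\qquad y=\begin{bmatrix}y_1\\y_2\end{bmatrix}\in T_3,\qquad z=\begin{bmatrix}z_1\\z_2\end{bmatrix}\in T_4.$$
Then $Z_{ab}=z_by_a^T$. So $\operatorname{col}Z$ lies in the span of the four vectors $(z_b,0)$ and $(0,z_b)$, $b=1,2$.

Requiring these vectors to lie in $T_1$ imposes at most $8(n-p)<2q$ linear conditions on $z\in T_4$. Hence some $z\ne0$ meets them. In the same way, some nonzero $y\in T_3$ gives $\operatorname{row}Z\subset T_2$. Then $Z$ is an obstruction, a contradiction. Thus $4p+q\le4n$. Exchanging $Z$ and $Z^\Gamma$ gives $p+4q\le4n$.

The last assertion follows by comparing dimensions. ∎

*Remark 12.* Over $\mathbb R$ or $\mathbb C$, the criterion is $p+q\le n$. If this holds, the two equations can prescribe disjoint diagonal blocks of $X$. If it fails and the coefficients have full rank, there are nonzero vectors with $A^Ty=Dy'$ and $Bz=C^Tz'$. Every consistent right-hand side then satisfies $y^TEz=z'^TFy'$. For $p=q$, the passage to quaternions raises the threshold from $n/2$ to $n/\sqrt2$.

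**Corollary 13.** *Let $0\le r,r'<n$. The sums $M+N^T$ with $\operatorname{rank}M\le r$ and $\operatorname{rank}N\le r'$ fill a set with nonempty interior in $\mathbb H^{n\times n}$ if and only if*
$$(n-r)^2+(n-r')^2\le n^2,\qquad4r+r'\ge n,\qquad r+4r'\ge n.$$

*Proof.* The set is semialgebraic, so its dimension is unchanged if we require the ranks to be exactly $r,r'$. The tangent spaces at $M$ and $N$ are $\{X:AXB=0\}$ and $\{X:CXD=0\}$, where the coefficients are arbitrary full-rank matrices of the sizes in Problem 1 with $p=n-r$, $q=n-r'$. The differential of $(M,N)\mapsto M+N^T$ is onto exactly when (2) is universally consistent. Apply Sard's theorem, the implicit function theorem, and Theorem 11. ∎

## 4. The Solution of Problem 2

Let $n=2w$. We shall show that the transposed reflexive space degenerates to four copies of the cyclic band
$$\mathcal B=\{M\in\mathbb C^{n\times n}:M_{ij}=0\text{ unless }i-j\in\{0,\dots,w-1\}\bmod n\}.$$
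This space has dimension $nw$. We first study its rank strata. For matrices of rank $r\ge1$, write $k=n-r$.

**Lemma 14.** *The matrices of rank $r$ in $\mathcal B$ form a set of dimension at most $\max\{rw,\ nw-k^2\}$.*

*Proof.* Write the row space of such a matrix as $K=\ker W$. Let $f$ be as in Lemma 5, and put $d_a=f(a)-a$. For an interval $J$ of at most $n$ consecutive integers, the columns $w_a$ with $a\in J$ have rank
$$\#\{a\in J:f(a)>\max J\}.\tag{9}$$

Taking $J=[a-n,a-1]$, we see that exactly $k$ indices $b<a$ have $f(b)\ge a$. Since $f$ is injective, at least $k-d_a$ of them have $f(b)>f(a)$. By Lemma 5, the spaces $K$ with this $f$ form a set of dimension at most
$$rk-\sum_{a=1}^n(k-d_a)_+.$$

For each $a$ with $d_a<w$, choose $z_a\in K$ supported on the cyclic interval $[a,f(a)]$, with nonzero entry at $a$. Let $J$ have length $w$. The $z_a$ with $[a,f(a)]\subset J$ are independent, and by (9) they form a basis of the vectors of $K$ supported on $J$.

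Each such $z_a$ is counted in $w-d_a$ of the $n$ cyclic intervals of length $w$. So the matrices of $\mathcal B$ whose rows lie in $K$ form a space of dimension $\sum_a(w-d_a)_+$. The total dimension for this $f$ is therefore at most
$$rk+\sum_{a=1}^n\big[(w-d_a)_+-(k-d_a)_+\big].\tag{10}$$

If $k\le w$, each bracket is at most $w-k$, and (10) is at most $nw-k^2$.

If $k>w$, each bracket is nonpositive, and it equals $w-k$ when $d_a<w$. The rows of the matrix span $K$, so the vectors $z_a$ span $K$. Hence at least $r$ indices have $d_a<w$, and (10) is at most $rw$. ∎

A *Young diagram* is a set $\kappa$ of matrix positions that is closed under moving up and to the left.

**Lemma 15.** *Among the $n\times n$ matrices of rank $r$, those that vanish on a Young diagram $\kappa$ have codimension at least*
$$\max\{|\kappa|-k^2,\ r|\kappa|/n\}.$$

*Proof.* The set is invariant under multiplication by invertible lower triangular matrices on the left and invertible upper triangular matrices on the right. By the Bruhat decomposition, it is a finite union of orbits of partial permutation matrices $\pi$. Each such $\pi$ has $r$ ones, none of them in $\kappa$.

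The tangent space to the orbit of $\pi$ is spanned by the positions weakly below a one in its column or weakly to the right of a one in its row. Let $\Delta$ be the set of all other positions, which is the Rothe diagram of $\pi$. Then $\kappa\subset\Delta$.

The set $\Delta$ contains the $k^2$ positions whose row and column are both empty. Let $e=|\Delta|-k^2$. This is the codimension of the orbit among the matrices of rank $r$, and $e\ge|\kappa|-k^2$.

For an empty row $i$, let $x_i$ be the number of ones below it. For an empty column $j$, let $y_j$ be the number of ones to its right. These numbers count distinct positions among the remaining $e$ positions of $\Delta$, so
$$\sum_ix_i+\sum_jy_j\le e.$$
Suppose that $(i,j)\in\kappa$ has an empty row and an empty column. Every one of $\pi$ lies in a lower row or in a column further right, so $x_i+y_j\ge r$. Summing shows that there are at most $ke/r$ such positions. Hence $|\kappa|\le ke/r+e=ne/r$. ∎

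**Lemma 16.** *For every Young diagram $\kappa$ there are $G,H\in GL_n(\mathbb C)$ such that the map $M\mapsto(GMH)|_\kappa$ has rank $\min\{|\kappa|,nw\}$ on $\mathcal B$.*

*Proof.* By enlarging or shrinking $\kappa$, we may assume that $|\kappa|=nw$. Suppose that the map has a nonzero kernel for all $G,H$. Then, for some $r$, the kernel contains a matrix of rank $r$ for a dense set of pairs $(G,H)$.

The group $GL_n\times GL_n$ is transitive on the matrices of rank $r$. By Lemma 15, a fixed $M$ of rank $r$ therefore imposes a condition of codimension at least $\max\{nw-k^2,rw\}$ on $(G,H)$. Lemma 4 with $e=1$ now contradicts Lemma 14. ∎

Let $\mathcal B_2$ be the space of $2\times2$ block matrices with all four blocks in $\mathcal B$.

**Lemma 17.** *There are traceless reflection matrices $P_\theta,Q_\theta$, $\theta\in\mathbb R$, with the following property. The space*
$$\{Z^\Gamma:\phi(P_\theta)Z\phi(Q_\theta)=Z\}$$
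*has a basis that extends to an entire function of $\theta$. As $\theta\to+\mathbf i\infty$, this basis tends to the coordinate basis of $\mathcal B_2$, up to fixed permutations of the rows and of the columns.*

*Proof.* Consider the $4n$ rays in the plane at angles $(2t+1)\pi/(4n)$, $t\in\mathbb Z/4n\mathbb Z$. Call the rays with $t\equiv0,3\pmod4$ *column rays*, and the others *row rays*. Since $n$ is even, each family is symmetric in both coordinate axes.

Let $\alpha_1>\dots>\alpha_n$ be the cotangents of the column rays in the upper half-plane. Define $\beta_1>\dots>\beta_n$ in the same way from the row rays. With $i^*=n+1-i$, we have $\alpha_{i^*}=-\alpha_i$ and $\beta_{j^*}=-\beta_j$.

Let $P_\theta,Q_\theta$ be the antidiagonal complex matrices with
$$(P_\theta)_{ii^*}=e^{\mathbf i\theta\alpha_i},\qquad(Q_\theta)_{j^*j}=e^{\mathbf i\theta\beta_j}.$$
For real $\theta$ they are Hermitian involutions of trace zero. Put $\varepsilon_1=1$, $\varepsilon_2=-1$, and
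$$g=g(a,b,i,j)=\varepsilon_a\alpha_i+\varepsilon_b\beta_j.$$
This number is never zero. The complexified constraint reads
$$(Z_{ab})_{i^*j^*}=e^{-\mathbf i\theta g}(Z_{ab})_{ij}.$$
Writing $e^{ab}_{ij}$ for the matrix units, a basis of its solutions is
$$e^{ab}_{ij}+e^{-\mathbf i\theta g}e^{ab}_{i^*j^*}\qquad(g<0).$$
As $\theta\to+\mathbf i\infty$, these vectors tend to the units $e^{ab}_{ij}$ with $g<0$.

In $Z^\Gamma$, the entry $(Z_{ab})_{ij}$ lies in row $(a,j)$ and column $(b,i)$. Label that column by the ray through $(\alpha_i,\varepsilon_b)$, and that row by the ray through $(\beta_j,-\varepsilon_a)$. The determinant of these two vectors is $-g$. Thus $g<0$ exactly when the counterclockwise angle from the column ray to the row ray lies in $(0,\pi)$.

The row rays come in pairs $\{4x+1,4x+2\}$ and the column rays in pairs $\{4y-1,4y\}$, where $x,y\in\mathbb Z/n\mathbb Z$. For all four choices from two such pairs, the angle condition is
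$$x-y\in\{0,\dots,w-1\}\bmod n.$$
Listing first one member of each pair, and then the other, gives $\mathcal B_2$. ∎

**Theorem 18.** *Let $n$ be even and $v\ge1$. For almost all traceless reflection matrices $P,Q$ and coefficients, the real rank of $\mathcal L$ on $\mathbb H_r^{n\times n}(P,Q)$ is at least*
$$\min\{2n^2,\ 4pq,\ 4vnp,\ 4vnq\}.\tag{11}$$
*Equality holds if $u=0$ or if $p,q\le vn$.*

*In particular, let $p,q\le vn$. For almost all such data, equation (1) is universally consistent over the $(P,Q)$-reflexive matrices if and only if $2pq\le n^2$. Its solutions are unique if and only if $2pq\ge n^2$.*

*Proof.* Write $P=U\Sigma U^H$ and $Q=V\Sigma V^H$, where $U,V$ are unitary and $\Sigma=\operatorname{diag}(I_w,-I_w)$. The reflexive matrices are
$$U\operatorname{diag}(Y_1,Y_2)V^H,\qquad Y_1,Y_2\in\mathbb H^{w\times w}.$$
They form a space of real dimension $2n^2$. Each term $C_sX^TD_s$ has real rank at most $4np$ and at most $4nq$. This gives the upper bound in both stated cases.

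The minors of $\mathcal L$, as an operator on $(Y_1,Y_2)$, are real analytic in $U,V$ and the coefficients. The quaternion unitary group is connected. It therefore suffices to find one example of rank at least (11), and we take $A_l=0$.

We first construct complex matrices $G_s,H_s$ such that $M\mapsto\sum_sG_sMH_s$ has rank
$$\min\{nw,pq,vnp,vnq\}\tag{12}$$
on $\mathcal B$. Assume that $p\ge q$; in the other case, exchange the roles of rows and columns. If $q\ge n$, a single term embeds $M$ in a $p\times q$ matrix.

If $q<n$, put $h=\min\{v,\lfloor n/q\rfloor\}$. Stack the first $h$ strips of $q$ columns of an $n\times n$ matrix one below another. Keep the first $p$ rows, adding zero rows if necessary. This operation uses at most $v$ terms, and it reads off a Young diagram of size $q\min\{p,hn\}$. Precede it by the map $M\mapsto GMH$ of Lemma 16. Since $q\lfloor n/q\rfloor\ge w$, the resulting rank is (12).

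The coefficients $\operatorname{diag}(G_s,G_s)$ and $\operatorname{diag}(H_s,H_s)$ give four times this rank on $\mathcal B_2$, which is (11). Absorb the permutations of Lemma 17 into these coefficients.

In the basis of that lemma, some minor of order (11) is an entire function of $\theta$ with a nonzero limit as $\theta\to+\mathbf i\infty$. It is therefore nonzero at some real $\theta$. Lemma 3, applied with $P_\theta,Q_\theta$, supplies the required quaternion coefficients. ∎

*Remark 19.* Both the transpose and the noncommutativity matter here. For traceless $P,Q$, the equation $AXB=F$ takes the form
$$A'Y_1B'+A''Y_2B''=F$$
with $Y_1,Y_2$ of order $w$. If $p,q>w$, choose a nonzero row $y$ and a nonzero column $z$ with $yA'=0$ and $B''z=0$. Then consistency requires $yFz=0$.

The same argument applies to $CX^TD=F$ over $\mathbb R$ or $\mathbb C$. It also applies over $\mathbb H$ when $P,Q$ are real. Hence "almost all" cannot be replaced by "all" for the reflection matrices in Theorem 18.

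## 5. Examples

*Example 20.* Let $n=3$ and $p=q=2$. By Remark 12, no real or complex system (2) of these sizes is universally consistent. Take
$$A=\begin{bmatrix}1&\mathbf i&0\\0&0&1\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0&\mathbf j\\0&1&0\end{bmatrix},\quad D=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.$$
Four of the scalar equations prescribe $x_{31},x_{33},x_{12},x_{22}$. The other four are
$$x_{11}+\mathbf ix_{21}=e_{11},\qquad x_{13}+\mathbf ix_{23}=e_{12},$$
$$x_{11}+\mathbf jx_{13}=f_{11},\qquad x_{21}+\mathbf jx_{23}=f_{12}.$$
Eliminating $x_{11},x_{13},x_{21}$ leaves
$$(\mathbf{ij}-\mathbf{ji})x_{23}=f_{11}-e_{11}+\mathbf if_{12}-\mathbf je_{12}.$$
This is always solvable, because $\mathbf{ij}-\mathbf{ji}=2\mathbf k$.

*Example 21.* For $(p,q,n)=(4,3,5)$, $(15,8,17)$, or $(21,20,29)$, a generic system (2) has exactly one solution for each right-hand side. For $(12,5,13)$ the numbers of equations and unknowns also agree. However, $4p+q=53>52=4n$, so no coefficients make the system universally consistent.

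For $n=12$, $p=9$, and $q=8$, Theorem 18 shows that, for generic traceless $P,Q$ and generic $C,D$, the equation $CX^TD=F$ has exactly one $(P,Q)$-reflexive solution for each $F$. By Remark 19, the equation $CXD=F$ with the same data is inconsistent for almost every $F$.

## 6. Conclusions

For square $X,E,F$, the three inequalities (6) decide whether the quaternion pair $AXB=E$, $CX^TD=F$ can be solved for all right-hand sides. For generic traceless reflections and generic coefficients with $p,q\le vn$, counting equations and unknowns decides the same question for equation (1). Whenever these criteria are met, the consistency hypothesis of [1] holds for every right-hand side with generic data.

We have not determined the generic rank of (2) outside the region (6), nor treated rectangular $E,F$. Problem 2 also remains open when $u>0$ and $\max\{p,q\}>vn$, except where (11) already equals $2n^2$, as does its analogue for reflections of nonzero trace.
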